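# The Price of Exact Incentive Compatibility in Dynamic Mechanism Design with Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned dynamic mechanisms are incentive compatible only up to a tolerance $\varepsilon$. In static auctions without budgets, this tolerance can be removed at a revenue cost of $O(\sqrt\varepsilon)$ per buyer. We show that in dynamic environments with hard budgets, the worst-case cost is $\Theta(1/\log(1/\varepsilon))$ per agent. We assume a finite horizon, finite type and outcome spaces, independent private values, values and budgets in $[0,1]$, and ex-ante participation. Payments may be negative.

The upper bound comes from a serial dictatorship over report histories. It restores exact incentive compatibility, respects the budgets, and preserves the distribution of outcomes. Its loss is independent of the horizon and of the numbers of types and outcomes, although it is not computationally efficient. The matching lower bound already holds in an auction with two buyers and two periods. Consequently, penalty methods need weights of size $2^{\Theta(1/\eta)}$, in the worst case, to approximate the optimal revenue within $\eta$. The cost is polynomial in $\varepsilon$ with one period, and zero with one agent or without budgets.

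## 1 Introduction

A dynamic mechanism repeatedly collects reports from agents whose private information changes, possibly in response to the mechanism's own decisions. Optimal mechanisms are rarely available in closed form, which has motivated computational methods [19, 20]. Zhao et al. [20] train a parameterized mechanism against *deviation oracles*, which search for profitable misreporting policies, and penalize the gains that the oracles find. The result satisfies dynamic incentive compatibility (DIC) only approximately. In their budget-constrained auctions, for example, a mechanism is accepted when the estimated gain from deviating is at most $0.04$.

The design problem itself asks for exact DIC. So even with perfect oracles and a perfect optimizer, a question remains. *If no agent can gain more than $\varepsilon$ by lying, how much of the mechanism's revenue can be earned by a mechanism in which no agent can gain at all?*

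For static auctions, the answer is reassuring. Replica–surrogate matching removes the tolerance at a cost of $O(\sqrt\varepsilon)$ per buyer, whatever the number of types [8, 17, 6]. Each buyer is represented by a surrogate whose reports have the truthful distribution, so repairing one buyer's incentives does not disturb the others. Surrogates in high demand are sold at a premium. A buyer with a hard budget may be unable to pay that premium, and then surrogates must be rationed. In a dynamic environment, an agent who expects to be rationed tomorrow may lie today, which creates further shortages.

We determine the cost of this feedback. In finite environments with independent private values, bounded values and budgets, ex-ante participation, and subsidies allowed, the worst-case revenue loss is
$$\Theta\!\left(\frac{n}{\log(1/\varepsilon)}\right)$$
for $n\ge2$ agents (Theorems 3.1 and 4.1). Thus a small tolerance does certify revenue, uniformly over all horizons, but the tolerance must be exponentially small in the reciprocal of the desired accuracy.

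For the upper bound, each agent receives a random rank and chooses an entire reporting policy from the supply of report histories left by earlier ranks. Small surcharges, funded by a rebate, slow the growth of shortages. Late ranks are rare, so they can be given larger surcharges at little cost.

For the lower bound, we build an auction in which a very rare conflict over one item leads a buyer to overstate her first-period demand. Accommodating her creates a conflict that is twice as likely, and so on through $\log(1/\varepsilon)$ scales. A second construction uses constantly many types and outcomes per period and $O(\log^2(1/\varepsilon))$ periods, and loses $\Omega(1/\log^3(1/\varepsilon))$ (Theorem 4.2).

Together, these results identify what an approximate DIC guarantee is worth under budgets. They also give tight bounds on penalty weights and on the sensitivity of optimal revenue to valuations, and an exponential lower bound on the samples needed to estimate that revenue (Section 5). The bounds are asymptotic worst-case statements. They do not evaluate the particular experiments in [20].

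## 2 Optimal Dynamic Mechanism Design with Budgets

We use a finite, quasilinear version of the model in [20], with hard budgets. All logarithms written $\log$ are in base 2.

### 2.1 Model

**Environment.** There are $n$ agents and $T<\infty$ periods. Type and outcome spaces are finite and may vary with the period. Agent $i$ draws an initial type from a known prior, and then $t_{i,\tau+1}\sim F_{i,\tau}(\cdot\mid t_{i,\tau},x^{1:\tau})$, where $x^{1:\tau}$ is the outcome history. All draws are independent across agents. Her total value
$$v_i=\sum_{\tau=1}^T v_{i,\tau}(t_{i,\tau},x^{1:\tau})$$
lies in $[0,1]$, with any discounting absorbed into the summands. She has a publicly known budget $B_i\in[0,1]$.

**Mechanisms.** In each period, a direct mechanism $M$ receives sealed type reports and announces an outcome. It may randomize and use the whole history. At the end, it charges agent $i$ a payment $p_i$, and her payoff is $v_i-p_i$. Deferring payments loses no generality, since it only removes information from the agents. The mechanism is *budget feasible* if $p_i\le B_i$ always. Negative payments are allowed. Its revenue is $\mathrm{Rev}(M)=\mathbb E\sum_i p_i$ under truthful reporting.

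**Incentives.** A strategy $\sigma$ chooses reports based on the agent's own types, her past reports, and past outcomes. Let $U_i(\sigma;M)$ be her expected payoff when the others are truthful, and let $U_i(M)$ be her payoff when she is truthful too. Her *DIC loss* is
$$\varphi_i(M)=\max_\sigma U_i(\sigma;M)-U_i(M).$$
The mechanism is *$\varepsilon$-DIC* if every $\varphi_i(M)\le\varepsilon$, and *DIC* if this holds with $\varepsilon=0$. It is *dynamically individually rational (DIR)* if every $U_i(M)\ge0$. It is *interim DIR* if this also holds conditional on each initial type.

### 2.2 Exact and Approximate Optima

Define
$$\mathrm{OPT}_\varepsilon=\sup\{\mathrm{Rev}(M): M\text{ is budget feasible, DIR, and }\varepsilon\text{-DIC}\}.$$
The design problem asks for $\mathrm{OPT}_0$, while training to tolerance $\varepsilon$ can reach $\mathrm{OPT}_\varepsilon$. We study their difference. A constant mechanism with no payments shows that $\mathrm{OPT}_0\ge0$.

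## 3 From Approximate to Exact Incentive Compatibility

We place a proxy between each agent and a given budget-feasible, $\varepsilon$-DIC mechanism $M$. The proxy reports optimally on the agent's behalf, subject to restrictions that keep the distribution of its reports truthful. Proxies are built separately for each agent, so we fix $i$ and drop the index.

### 3.1 Agent-Side Representation: Plans and Supplies

**Plans.** A *view* $h=(r_1,x_1,\dots,r_T,x_T)$ lists the agent's reports and the outcomes. The *plan* $q_\sigma(h)$ is the probability that $\sigma$ sends $r^{1:T}$ when the outcomes are held fixed at $x^{1:T}$. We write $q^\dagger$ for the truthful plan. Let $e(h)$ be the probability that $M$ outputs $x^{1:T}$ when her reports are held fixed at $r^{1:T}$ and the others are truthful.

By independence, the probability of a trajectory is a product of one factor for the mechanism and one for each agent. Summing out types gives three facts:

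1. The view is $h$ with probability $e(h)q_\sigma(h)$.
2. The expected payment $\bar p(h)$ given $h$ does not depend on $\sigma$. We set $\bar p(h)=B$ if $e(h)=0$.
3. An agent's strategy affects the outcome distribution and the other agents' payoffs only through its plan.

Let $a(h)=B-\bar p(h)\ge0$ be the unused budget, and let $w(h)=1+a(h)$. Define
$$V(\sigma)=\mathbb E_\sigma[v+a(h)]=U_i(\sigma;M)+B,\qquad X(\sigma)=\sum_h e(h)w(h)\,[q_\sigma(h)-q^\dagger(h)]_+ .$$
Thus $V\ge0$ is a shifted payoff, with truthful value $V^\dagger$, and $X$ measures excess demand for views.

**Supplies.** For a function $R$ on views, write $R_\tau=\sum_{r_{\tau+1},\dots,r_T}R$. We call $R\ge0$ a *supply of mass $\mu$* if $R_0\equiv\mu$ and, for each $\tau\ge1$, $R_\tau$ does not depend on $x^{\tau:T}$. Every plan is a supply of mass 1. Conversely, a supply of mass 1 is the plan of the strategy that ignores types and sends $r_\tau$ with probability $R_\tau/R_{\tau-1}$.

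A pure strategy is *admissible* for $R$ if, on every sequence of types and outcomes, it produces a view with $R(h)>0$. Mixtures of such strategies are also called admissible. If $R_{\tau-1}>0$ at the current history, then after any outcome some report $r_\tau$ has $R_\tau>0$. Hence a partial history with positive supply can always be continued admissibly.

### 3.2 Serial Dictatorship with Capped Surcharges

**Ranks and caps.** Let $0<\varepsilon\le2^{-32}$, and let $\kappa\ge1$ be the integer with $2^\kappa\le\frac1{16}\log(1/\varepsilon)<2^{\kappa+1}$. Put $s^*=1-4^{-\kappa}$. A *rank* $s\in[0,s^*)$ has cap
$$\delta(s)=2^{k-\kappa}\quad\text{when }4^{-k-1}<1-s\le4^{-k},\qquad k=0,\dots,\kappa-1.$$

**Choosing policies.** We assign a strategy $\sigma_s$ and a surcharge $\xi_s$ to each rank, in increasing order. The supply remaining at rank $s$ is
$$R^s=q^\dagger-\int_0^s q_{\sigma_{s'}}\,ds'.$$
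For $s<s^*$, let $(\sigma_s,\xi_s)$ be a saddle point of
$$\max_{\sigma\text{ admissible for }R^s}\ \ \min_{0\le\xi\le\delta(s)w}\ \ V(\sigma)-\sum_h e(h)\xi(h)\big(q_\sigma(h)-q^\dagger(h)\big).\tag{1}$$
Keep this pair until the cap changes or a new coordinate of $R^s$ reaches zero. For $s\ge s^*$, let $\sigma_s$ be the type-ignoring strategy with plan $R^{s^*}/(1-s^*)$, and set $\xi_s=0$ and $\delta(s)=0$.

**The new mechanism.** The mechanism $M'$ privately draws an independent uniform rank $s\in[0,1)$ for each agent. It feeds her reported types to $\sigma_s$, passes the resulting reports to $M$, and announces the outcomes of $M$. If her proxy's view is $h$, she pays
$$\bar p(h)+\xi_s(h)-\delta(s)-c,\tag{2}$$
where $c\ge0$ is a constant fixed in the proof.

**Theorem 3.1.** *[Exact DIC under budgets] Let $M$ be budget feasible, DIR, and $\varepsilon$-DIC, with $0<\varepsilon\le2^{-32}$. Then $M'$ is budget feasible and DIC, and has the same distribution of outcome sequences as $M$. For every agent, $U_i(M')\ge U_i(M)$, and her expected payment falls by at most*
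$$\frac{48\,(1+U_i(M))}{\log(1/\varepsilon)}.$$
*Consequently, every environment satisfies*
$$\mathrm{OPT}_\varepsilon-\mathrm{OPT}_0\le\frac{96\,n}{\log(1/\varepsilon)}.$$

The theorem needs only an ex-ante bound on the gain from deviating, which is the quantity that deviation oracles estimate. Since the outcome distribution is preserved, so is any expected production cost. The construction solves the deviation problems (1) exactly and may have exponentially many phases in $T$.

The same construction handles interim participation if the principal can *privately exclude* an agent in period 1. An excluded agent has value zero whatever outcomes are announced. In an auction, her goods are discarded.

**Proposition 1.** *[Interim participation] If private exclusion is possible and the mechanism $M$ of Theorem 3.1 is interim DIR, then some budget-feasible, DIC, interim DIR mechanism has revenue at least $\mathrm{Rev}(M)-80n/\log(1/\varepsilon)$.*

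## 4 Lower Bounds

We now show that no transformation improves on this rate. Both constructions have values in $[0,2]$. Halving all values, budgets, and payments restores the normalization and changes only constants. For an integer $m$, put
$$u=2^{-m-3},\qquad \mu_j=2^ju\quad(j=1,\dots,m),\qquad\text{so that }\textstyle\sum_j\mu_j<\frac14 .$$

### 4.1 Two Buyers and Two Periods

Let $m\ge128$, and set
$$K=2^m,\qquad\rho=\frac1{16m},\qquad\nu=\frac\rho{512},\qquad N=\frac{256}{\rho u}.$$

**First period.** Buyer $i$ has a demand $\theta_i$, uniform on $\{1,\dots,N\}$. The seller gives her $y_i\in\{1,\dots,N\}$ units of an abundant good, leaving her a *stock* $z_i=y_i-\theta_i$. Write $\bar z$ for $z$ clipped to $[0,K]$, and define
$$f_j(z)=[1-\bar z/2^j]_+,\qquad g_1(z)=1,\qquad g_j(z)=\mathbf 1[z\ge2^{j-1}]\quad(j\ge2).$$
Her first-period value is
$$\psi(z)=\tfrac12\mathbf 1[z\ge0]+\sum_jc_j\big(1-f_j(z)\big)-8u\nu\bar z,\qquad c_j=\tfrac\rho4(1-\rho\mu_j)+\rho\mu_j .$$
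This function is nondecreasing, because $c_m/K\ge2\rho u$, and it takes values in $[0,1]$.

**Second period.** There are $2m$ items, which the seller may allocate or discard freely. Each buyer has $m$ *home* items, numbered $1,\dots,m$. Her type consists of $\theta_i$ and an independently drawn label. Valuations are additive, and all values not listed below are zero.

| Label | Probability | Values |
|---|---|---|
| regular | $1/4$ | $\rho f_j(z_i)$ for each home item $j$ |
| $\mathsf H_j$ | $\rho\mu_j$ | $f_j(z_i)$ for the rival's home item $j$ |
| $\mathsf L_j$ | $\mu_j$ | $\nu g_j(z_i)$ for the rival's home item $j$ |
| idle | the remainder, at least $1/4$ | none |

Both buyers have budget $B=\frac12+\sum_jc_j-\rho\mu_1/4+\nu\mu_1$.

**Theorem 4.1.** *[Matching lower bound] There is a constant $C>0$ such that, for all $n\ge2$ and $0<\varepsilon\le2^{-128}$, some two-period auction with $n$ buyers satisfies*
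$$\mathrm{OPT}_\varepsilon-\mathrm{OPT}_0\ge\frac{C\,n}{\log(1/\varepsilon)}.$$
*The gap is witnessed by an interim DIR mechanism with nonnegative payments, in which no type at any history can gain more than $\varepsilon$.*

To see the source of the gap, consider a buyer whose stock lies just below $2^j$. She wants the rival's item $j$ under both labels $\mathsf H_j$ and $\mathsf L_j$. Separating these labels takes a price of $\nu$, and leaving that much room in her budget is expensive. Serving both labels harms the rival, while serving neither harms her. Whoever is harmed can protect herself with a larger stock, by overstating her demand in a way that barely changes the distribution of her reports. The larger stock then recreates the conflict at item $j+1$.

### 4.2 Constantly Many Types and Outcomes

The preceding auction has a number of types polynomial in $1/\varepsilon$. A longer horizon can replace the large type space, at the cost of a weaker rate.

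**Theorem 4.2.** *[Small environments] For all sufficiently large $m$, there is a two-buyer auction with $m(2m+1)$ periods, at most 13 types per buyer and 9 outcomes in each period, and*
$$\mathrm{OPT}_{2^{-m}}-\mathrm{OPT}_0=\Omega(m^{-3}).$$
*Its values and transitions depend only on the period, the current type, and the current outcome, and their tables have size polynomial in $m$.*

In particular, no bound of the form $\mathrm{poly}(\text{input size})\cdot\varepsilon^{\alpha}$, with fixed $\alpha>0$, holds for tabular environments.

## 5 Consequences and Boundary Cases

The penalty method of [20], taken over all budget-feasible DIR mechanisms, has optimal value
$$\mathrm{Val}(\beta)=\sup_M\Big\{\mathrm{Rev}(M)-\beta\sum_i\varphi_i(M)\Big\}.$$

**Corollary 1.** *[Penalties, valuations, and samples] Fix $n\ge2$. In the worst case over environments:*

1. *$\mathrm{Val}(\beta)-\mathrm{OPT}_0=\Theta(1/\log\beta)$ as $\beta\to\infty$.*
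2. *Changing each agent's total value by at most $\varepsilon$ changes $\mathrm{OPT}_0$ by $\Theta(1/\log(1/\varepsilon))$ as $\varepsilon\to0$.*
3. *Estimating $\mathrm{OPT}_0$ within $\eta$, with probability $2/3$, requires $2^{\Omega(1/\eta)}$ sampled type trajectories, even if the environment is known up to one parameter of the type distribution.*

Budgets, competition, and time are each necessary for the logarithmic rate. The upper bound also cannot be extended to ex-post participation.

**Proposition 2.** *[Boundary cases]*

1. *Without budgets, or with one agent, $\mathrm{OPT}_\varepsilon=\mathrm{OPT}_0$.*
2. *With one period, $\mathrm{OPT}_\varepsilon-\mathrm{OPT}_0=O(n\varepsilon^{1/3})$.*
3. *Suppose DIR is replaced by the requirement that $p_i\le v_i$ on every truthful trajectory. Then, for each $\varepsilon\in(0,\frac14)$, the gap is at least $\frac14-\varepsilon$ in some environment with one agent and two periods.*

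## 6 Conclusion

Under hard budgets and ex-ante participation, approximate DIC converges to exact DIC in revenue uniformly over all finite environments, at the tight rate $1/\log(1/\varepsilon)$. Polynomial guarantees for learned dynamic auctions with budgets therefore require further assumptions on the environment. It remains open which natural assumptions suffice, what the rate is when negative payments are forbidden, and whether the exponent 3 in Theorem 4.2 can be lowered to 1.

## References

[1] A. Abdulkadiroğlu and T. Sönmez. Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica*, 1998.

[2] S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 2013.

[3] S. Balseiro, O. Besbes, and F. Castro. Mechanism design under approximate incentive compatibility. arXiv:2103.03403.

[4] X. Bei and Z. Huang. Bayesian incentive compatibility via fractional assignments. *SODA*, 2011.

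[5] A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

[6] Y. Cai, A. Oikonomou, G. Velegkas, and M. Zhao. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*, 2021.

[7] V. Conitzer, Z. Feng, D. C. Parkes, and E. Sodomka. Welfare-preserving ε-BIC to BIC transformation with negligible revenue loss. arXiv:2007.09579.

[8] C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. *EC*, 2012.

[9] Y. Deng, V. Mirrokni, and S. Zuo. Non-clairvoyant dynamic mechanism design with budget constraints and beyond. *EC*, 2021.

[10] J. H. Drèze. Existence of an exchange equilibrium under price rigidities. *International Economic Review*, 1975.

[11] Z. Feng, H. Narasimhan, and D. C. Parkes. Deep learning for revenue-optimal auctions with budgets. *AAMAS*, 2018.

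[12] Y. A. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. *Journal of the ACM*, 2021.

[13] J. D. Hartline, R. Kleinberg, and A. Malekian. Bayesian incentive compatibility via matchings. *SODA*, 2011.

[14] J. D. Hartline and B. Lucier. Bayesian algorithmic mechanism design. *STOC*, 2010.

[15] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

[16] Ariel Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge." *American Economic Review*, 1989.

[17] Aviad Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *ACM Transactions on Economics and Computation*, 2018.

[18] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

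[19] H. Zhang and V. Conitzer. Automated dynamic mechanism design. *NeurIPS*, 2021.

[20] S. Zhao, A. Greenwald, Y. Jiang, D. Goktas, and Y. Chen. Computational dynamic mechanism design. *NeurIPS*, 2026.

## A Additional Related Work

**Approximate and exact incentives.** Distribution-preserving surrogates originate in black-box reductions for welfare [14, 4, 13] and were adapted to revenue in [8, 17, 6]. Conitzer et al. [7] preserve welfare and the allocation distribution, with revenue loss $\varepsilon$ times the total number of types. Balseiro et al. [3] quantify the value of incentive slack for one buyer. Gonczarowski and Weinberg [12] learn approximately incentive-compatible, nearly optimal auctions for independent item values from polynomially many samples. All of these results are static.

**Dynamic mechanisms and budgets.** Zhang and Conitzer [19] compute exactly optimal single-agent mechanisms by linear programming when the horizon is constant. Deng et al. [9] study dynamic auctions with budgets through bank account mechanisms. Approximately incentive-compatible auctions with budgets are learned in [11] for one period and in [20] for several.

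**Origins of the techniques.** Plans are the sequence form [18], with types summed out. The supply process adapts random serial dictatorship [1] and the eating algorithm [5] to reporting policies. Combining bounded prices with rationing goes back to Drèze [10]. The lower bounds sum incentive constraints as in cyclic monotonicity [15], and their contagion across scales resembles the electronic mail game [16]. To our knowledge, neither a horizon-independent transformation under budgets nor the logarithmic lower bound was previously known.

## B Omitted Results and Proofs

### B.1 Proof of Theorem 3.1

**Lemma 1** (The supply process). *The construction has finitely many phases, each $R^s$ is a supply of mass $1-s$, and $\int_0^1q_{\sigma_s}ds=q^\dagger$.*

*Proof.* Suppose $R^s$ is a supply of mass $1-s$, with $s<s^*$. The admissible strategies form a nonempty polytope, and the objective in (1) is affine in each argument. Hence a saddle point exists.

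Its plan is supported where $R^s>0$, so it can be consumed for a positive time. Apart from nonnegativity, the conditions defining a supply are linear, so they persist. Each phase ends with a smaller support, a new cap, or $s=s^*$. There are therefore finitely many phases. The ranks above $s^*$ consume exactly what remains. ∎

Let $b(s)=\sum_{h:R^s(h)=0}e(h)w(h)q^\dagger(h)$ be the weighted truthful probability of the exhausted views.

**Lemma 2** (Cost of rationing). *For $s<s^*$,*
$$V^\dagger-V(\sigma_s)\le2b(s)\qquad\text{and}\qquad\delta(s)X(\sigma_s)\le\varepsilon+2b(s).$$

*Proof.* Write $\delta=\delta(s)\le1$. Evaluating the minimum in (1) shows that $\sigma_s$ maximizes $V-\delta X$ over admissible strategies.

Let $\sigma^\circ$ report truthfully until doing so would make $R^s_\tau$ zero, and continue admissibly from then on. Couple it with truthful reporting, and let $Z$ be the event that it departs. This is the event that the truthful view is exhausted, so $b(s)=\mathbb E_\dagger[w\mathbf 1_Z]\ge\Pr(Z)$. Since $0\le v\le1$,
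$$V(\sigma^\circ)\ge V^\dagger-b(s)+\mathbb E_{\sigma^\circ}[a\mathbf 1_Z].$$
Runs outside $Z$ contribute at most $q^\dagger$ to the plan of $\sigma^\circ$. Hence
$$X(\sigma^\circ)\le\mathbb E_{\sigma^\circ}[w\mathbf 1_Z]\le b(s)+\mathbb E_{\sigma^\circ}[a\mathbf 1_Z].$$
It follows that
$$V(\sigma_s)-\delta X(\sigma_s)\ge V(\sigma^\circ)-\delta X(\sigma^\circ)\ge V^\dagger-2b(s).$$
The two claims follow from $X\ge0$ and $V(\sigma_s)\le V^\dagger+\varepsilon$. ∎

**Lemma 3** (Growth of shortages). *Let $\Phi(s)=\int_0^sX(\sigma_{s'})ds'$. For $s\le s^*$, we have $b(s)\le\Phi(s)/(1-s)$ and $\Phi(s)\le\sqrt\varepsilon/2$.*

*Proof.* If $R^s(h)=0$, then
$$(1-s)q^\dagger(h)=\int_0^s\big(q_{\sigma_{s'}}(h)-q^\dagger(h)\big)ds'.$$
Multiplying by $e(h)w(h)$ and summing over exhausted views gives the first claim.

By Lemma 2, the piecewise linear function $G=\Phi+\varepsilon/2$ then satisfies $G'(s)\le2G(s)/(\delta(s)(1-s))$. Moreover,
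$$\int_0^{s^*}\frac{2\,ds}{\delta(s)(1-s)}=2\ln4\sum_{k<\kappa}2^{\kappa-k}\le8\cdot2^\kappa\ln2\le\tfrac12\ln(1/\varepsilon).$$
Thus $G(s)\le(\varepsilon/2)\,\varepsilon^{-1/2}$. ∎

*Proof of Theorem 3.1.*

**Step 1: Outcomes and budgets.** By Lemma 1, the proxy of a truthful agent has plan $q^\dagger$. Ranks are independent, so the outcome distribution is unchanged. Each proxy also faces the same $e$ and $\bar p$ as in $M$ when the other agents are truthful. The payment (2) is at most $B-a+\delta(1+a)-\delta\le B$.

**Step 2: Incentives.** Condition on the agent's rank $s$. If $s\ge s^*$, her reports are ignored. Otherwise, composing any strategy of hers with $\sigma_s$ gives an admissible strategy $\sigma$. Her payoff is $V(\sigma)-\mathbb E_\sigma[\xi_s]$ plus a constant. By the saddle-point property, this is maximized at $\sigma=\sigma_s$, which truthful reporting produces. Hence $M'$ is DIC.

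**Step 3: Payoffs and payments.** Let $\Lambda=V^\dagger-\int_0^1V(\sigma_s)ds$. Lemmas 2 and 3, together with $V\ge0$, give
$$\Lambda\le\sqrt\varepsilon\,\kappa\ln4+4^{-\kappa}V^\dagger\le4^{-\kappa}\big(2+U_i(M)\big).$$
The last inequality uses $\sqrt\varepsilon\le2^{-8\cdot2^\kappa}$ and $V^\dagger\le U_i(M)+1$.

Let $A=\int_0^1(\mathbb E_{\sigma_s}[\xi_s]-\delta(s))ds$. Then
$$-A\le\int_0^1\delta(s)\,ds=\sum_{k<\kappa}\tfrac34\,4^{-k}2^{k-\kappa}\le\tfrac32\,2^{-\kappa}.$$
Choose $c=[\Lambda+A]_+$. The agent's payoff changes by $c-\Lambda-A\ge0$. Her expected payment falls by
$$c-A=\max\{\Lambda,-A\}\le\tfrac32\,2^{-\kappa}\big(1+U_i(M)\big),$$
and $2^{-\kappa}<32/\log(1/\varepsilon)$.

Finally, in bounding $\mathrm{OPT}_\varepsilon$ we may assume $\mathrm{Rev}(M)\ge0$. Then $\sum_iU_i(M)\le n$, and summing over agents completes the proof. ∎

### B.2 Proof of Proposition 1

Allow strategies to exit in period 1. Represent exit by an extra view $\bot$ that is always admissible. It has value zero and
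$$\bar p(\bot)=0,\qquad q^\dagger(\bot)=0,\qquad e(\bot)=w(\bot)=1.$$
Since $M$ is interim DIR, replacing exit by truthful play never hurts. So $V\le V^\dagger+\varepsilon$ still holds, and the proofs of Lemmas 2 and 3 apply unchanged. On ordinary views, $R^{s^*}$ is now a supply of mass
$$1-s^*+\int_0^{s^*}q_{\sigma_s}(\bot)\,ds\le4^{-\kappa}+\Phi(s^*)\le2\cdot4^{-\kappa}.$$

Take $c=0$. Exclude the agent when her proxy exits, and also, at no charge, when $s\ge s^*$. In both cases, send $M$ reports drawn from the normalized supply $R^{s^*}$. The probability of exclusion equals the mass of $R^{s^*}$, so the overall plan is again $q^\dagger$. Budget feasibility and DIC follow as before.

For $s<s^*$, exit yields payoff $\delta(s)-\xi_s(\bot)\ge0$, and $\sigma_s$ is optimal for every initial type of positive probability. For $s\ge s^*$, the payoff is zero. This gives interim DIR. The expected payment falls by at most $\frac32 2^{-\kappa}+2B\cdot4^{-\kappa}\le80/\log(1/\varepsilon)$. ∎

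### B.3 Proof of Theorem 4.1

Take $m=\lceil\log(1/\varepsilon)\rceil$, and first let $n=2$.

**Step 1: An approximately DIC mechanism.** Let $M$ supply each buyer's reported demand. It gives her a rival's home item exactly when her second-period report assigns that item positive value. Otherwise the item goes to its home buyer. Both buyers pay $B$.

Truthful reporting is optimal in period 2 at every history. A truthful rival has stock zero, so she takes item $j$ with probability $\rho\mu_j+\mathbf 1[j=1]\mu_1$. A buyer with stock $z$ therefore has expected value
$$W(z)=\tfrac12\mathbf 1[z\ge0]+\sum_jc_j-8u\nu\bar z-\tfrac14\rho\mu_1f_1(z)+\nu\sum_j\mu_jg_j(z).\tag{3}$$
We have $W(0)=B$, and a geometric sum gives $\sum_{j\ge2}\mu_jg_j(z)\le4u\bar z$. Hence
$$W(z)\le B+\tfrac14\rho\mu_1\big(1-f_1(z)\big)-\tfrac12\mathbf 1[z<0]-4u\nu\bar z.\tag{4}$$
Thus $M$ is interim DIR and earns $2B$, and no type gains more than $\rho\mu_1/4\le\varepsilon$.

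Now fix any budget-feasible, DIR, DIC mechanism. Put $a_i=B-p_i\ge0$ and $\Delta=\mathbb E[a_1+a_2]$, so that its revenue is $2B-\Delta$. We show that $\Delta\ge\nu/36$.

Let $\mathcal F=(\theta_1,\theta_2,y_1,y_2)$, which is independent of the labels. Say that buyer $i$ is *in range* if $0\le z_i<K$, and let $\mathcal G$ be the event that both buyers are. For a buyer in range, define her *level* $\ell_i=\min\{j\ge1:z_i<2^j\}$. Note that $g_{\ell_i}(z_i)=1$.

**Step 2: Leaving the range is costly.** Even if buyer $i$ received every item, her expected value given $\mathcal F$ would exceed $W(z_i)$ by at most $\rho^2/16+\rho\mu_1/4$. Using (4), $\mu_1\le\rho/8$, and $4u\nu K=\nu/2$, we get
$$\mathbb E[v_i\mid\mathcal F]\le B+\rho^2/8-\tfrac\nu2\mathbf 1[i\text{ is not in range}].$$
DIR requires $\mathbb E[v_i]\ge B-\mathbb E[a_i]$. Summing over the buyers gives
$$1-\Pr(\mathcal G)\le\frac{2\Delta}\nu+\frac{\rho^2}{2\nu}\le\frac{2\Delta}\nu+\frac18.\tag{5}$$

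**Step 3: Separating labels is costly.** For a buyer in range, let $\alpha_i^H$ be the probability that she receives the rival's item $\ell_i$, given $\mathcal F$ and label $\mathsf H_{\ell_i}$. Define $\alpha_i^L$ in the same way for label $\mathsf L_{\ell_i}$. Put $d_i=\alpha_i^H-\alpha_i^L$, and put $d_i=0$ if she is not in range.

Condition on her information $I=(\theta_i,y_1,y_2)$, and suppose she is in range. Label $\mathsf L_{\ell_i}$ can imitate $\mathsf H_{\ell_i}$, and the idle label can imitate $\mathsf L_{\ell_i}$. Since $a_i\ge0$ and the idle label has probability at least $1/4$,
$$\nu\,\mathbb E[d_i\mid I]\le\mathbb E[a_i\mid I,\mathsf L_{\ell_i}]\le\mathbb E[a_i\mid I,\text{idle}]\le4\,\mathbb E[a_i\mid I].$$
Therefore
$$\mathbb E[d_1+d_2]\le4\Delta/\nu.\tag{6}$$

**Step 4: Overstating demand.** Let $D_i$ be the change in buyer $i$'s total value when $z_i$ is replaced by $z_i+1$, with her label and bundle held fixed. Let $U(\theta)$ be her expected payoff given demand $\theta$. A buyer with demand $\theta-1$ can imitate demand $\theta$ in both periods, so
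$$U(\theta-1)\ge U(\theta)+\mathbb E[D_i\mid\theta_i=\theta].$$
Sum this over $\theta=2,\dots,N$. Demand $N$ can imitate demand 1, so $U(1)-U(N)\le2$. The omitted term for $\theta=1$ is also at most 2. Hence
$$\mathbb E[D_i]\le4/N=\rho u/64.\tag{7}$$

We next bound $D_i$ from below. Out of range, $D_i\ge0$. In range, $f_j(z_i)-f_j(z_i+1)=2^{-j}\mathbf 1[j\ge\ell_i]$, and each $g_j$ is nondecreasing. Define
$$\begin{aligned}\mathrm{miss}_{ij}&=\Pr(i\text{ is regular and does not get her home item }j\mid\mathcal F),\\ \mathrm{deny}_{ij}&=\Pr(i\text{ has label }\mathsf H_j\text{ and does not get the rival's item }j\mid\mathcal F).\end{aligned}$$
For a buyer in range,
$$\begin{aligned}\mathbb E[D_i\mid\mathcal F]&\ge-8u\nu+\sum_{j\ge\ell_i}2^{-j}\Big(c_j-\rho\big(\tfrac14-\mathrm{miss}_{ij}\big)-\big(\rho\mu_j-\mathrm{deny}_{ij}\big)\Big)\\&\ge-8u\nu-\tfrac14m\rho^2u+\sum_{j\ge\ell_i}2^{-j}\big(\rho\,\mathrm{miss}_{ij}+\mathrm{deny}_{ij}\big).\end{aligned}$$
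The first two terms total $-\rho u/32$. Let $S$ be the last sum, added over the buyers in range. Combining with (7) yields
$$\mathbb E[S]\le3\rho u/32.\tag{8}$$

**Step 5: Some buyer is harmed.** All terms of $S$ are nonnegative. Each buyer in range contributes the term
$$2^{-\ell_i}\mathrm{deny}_{i\ell_i}=\rho u(1-\alpha_i^L-d_i)\ge-\rho u\,d_i.$$
On $\mathcal G$, let $i$ be a buyer with the larger level, let $i'$ be her rival, and put $j=\ell_i\ge\ell_{i'}$. The rival is regular with probability $1/4$, independently of the label of $i$. Hence $\mathrm{miss}_{i'j}\ge\mu_j(\alpha_i^L-\frac34)$, which contributes at least $\rho u(\alpha^L_i-\frac34)$ more to $S$. Adding the contributions gives
$$S\ge\rho u\big(\tfrac14\mathbf 1_{\mathcal G}-d_1-d_2\big).$$
By (6) and (8), $\Pr(\mathcal G)\le\frac38+16\Delta/\nu$. Adding (5) gives $1\le\frac12+18\Delta/\nu$. Thus $\Delta\ge\nu/36=\Omega(1/m)$.

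For general $n$, take $\lfloor n/2\rfloor$ independent copies, and give any remaining buyer zero value and zero budget. The restriction of a DIC mechanism to one copy is a randomized DIC mechanism for that copy, so the losses add. ∎

### B.4 Proof of Theorem 4.2

Keep $\mu_j$ as before, and now set
$$\rho=\frac1{10^5m},\qquad\nu=\frac\rho{400m},\qquad\pi_j=1-(1+\rho)\mu_j\ge\tfrac34,$$
$$k_j=\rho\mu_j+\rho\pi_j(1-\rho\mu_j)-4\nu\mu_j\in[0,\rho].$$

**Construction.** Each buyer starts *active* with probability $1/2$ and is otherwise *retired*. A retired buyer receives no further value. There are $m$ rounds, each consisting of $2m$ matching periods followed by a sale.

In a matching period, an active buyer draws a fair bit, and the seller gives each buyer one of two variants of a good. A buyer is *matched* in round $j$, written $\chi_j=1$, if all $2m$ variants equal her bits. Otherwise $\chi_j=0$. We put $\chi_0=0$.

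In the sale, each buyer has one home item. An active buyer receives value $(1-\chi_j)k_j$ regardless of the allocation, and draws a label:

- With probability $\pi_j$, she is regular and values her home item at $\rho\chi_j$.
- With probability $\rho\mu_j$, she has label $\mathsf H$ and values the rival's item at $\chi_j$.
- With probability $\mu_j$, she has label $\mathsf L$ and values the rival's item at $\nu(1-\chi_{j-1})$.

Buyers with label $\mathsf H$ or $\mathsf L$ then retire. An active type records $\chi_{j-1}$, whether the current round has matched so far, and the current bit or label. This gives the stated sizes.

Let $A_j$ be the event that the buyer is active in round $j$. Let $\mathcal F_j$ be the full history before that round's labels are drawn. Call a buyer *served* if she gets the rival's item, and define for round $j$
$$Y_j=\rho\mathbf 1[\text{regular, gets her home item}]+\mathbf 1[\mathsf H,\text{ served}],\qquad Z_j=\nu\mathbf 1[\mathsf L,\text{ served}],$$
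with $Z_{m+1}=0$. Her total value is
$$\sum_j\mathbf 1_{A_j}\big(\chi_jY_j+(1-\chi_j)k_j+(1-\chi_{j-1})Z_j\big).$$

**Step 1: An approximately DIC mechanism.** Let $M$ supply the reported variants and allocate items by the rule in Section B.3. Let $B$ be a buyer's truthful expected value. This is both her budget and her payment.

A truthful rival takes the buyer's home item exactly when the rival has label $\mathsf H$, or has label $\mathsf L$ in round 1. Call this event $C_j$, and put $\bar Y_j=\rho\mathbf 1[\text{regular, not }C_j]+\mathbf 1[\mathsf H]$. Under $M$, every strategy has $Y_j\le\bar Y_j$. Truthful reporting attains equality, has $\chi_j=1$ in every active round, and maximizes $Z_1$. On $A_j$,
$$\mathbb E[\bar Y_j\mid\mathcal F_j]\ge k_j+4\nu\mu_j-\mathbf 1[j=1]\rho\mu_1,\qquad\mathbb E[Z_{j+1}\mid\mathcal F_j]\le2\nu\mu_j.$$
So every strategy has expected value at most
$$B+\sum_j\mathbb E\big[\mathbf 1_{A_j}(1-\chi_j)(k_j-\bar Y_j+Z_{j+1})\big]\le B+\rho\mu_1-2\nu\sum_j\mu_j\Pr(A_j,\chi_j=0).\tag{9}$$
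Hence $M$ is $2^{-m}$-DIC.

Now fix a budget-feasible, DIR, DIC mechanism, and define $a_i$ and $\Delta$ as in Section B.3.

**Step 2: Critical rounds occur.** In any mechanism, $Y_j\le\bar Y_j+\rho\mathbf 1_{C_j}$. Therefore the bound (9) holds after adding $\rho^2/4+\rho\mu_1$. Since $\mu_m=1/8$, for large $m$ we obtain
$$\mathbb E[v_i]\le B+\rho^2/2-\tfrac\nu4\Pr(A_m,\chi_m=0).$$

Call round $j$ *critical* if both buyers are active and matched in it, and at least one has $\chi_{j-1}=0$. Both buyers are active in round $m$ with probability at least $1/9$. If both are also matched then, the first round in which both are matched is critical. DIR now gives
$$\Pr(\text{some round is critical})\ge\frac19-\frac{4\Delta}\nu-\frac{4\rho^2}\nu.\tag{10}$$

**Step 3: Separating labels is costly.** Suppose buyer $i$ is active with $\chi_j=1$ and $\chi_{j-1}=0$. Let $\alpha^H_{ij}$ and $\alpha^L_{ij}$ be her probabilities of being served, given $\mathcal F_j$ and the respective label. Put $d_{ij}=\alpha^H_{ij}-\alpha^L_{ij}$, and put $d_{ij}=0$ in all other cases.

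Let $I$ be her information just before the label is drawn. Since $\mathsf L$ can imitate $\mathsf H$, we have $\nu\,\mathbb E[d_{ij}\mid I]\le\mathbb E[a_i\mid I,\mathsf L]$ on $A_j$.

An initially retired buyer can simulate a truthful buyer and report $\mathsf L$ in round $j$ whenever the simulated buyer is active. Her expected $a_i$ is then at least $\nu\,\mathbb E[d_{ij}]$. Under truthful reporting, it is at most $2\,\mathbb E[a_i]$. Hence
$$\mathbb E[d_{1j}+d_{2j}]\le2\Delta/\nu.\tag{11}$$

**Step 4: Reporting fresh bits.** A buyer can replace her bits in round $j$ by independent fair bits and report the types she would then have had. Her plan and expected payment are unchanged. Let $\chi_j$ be the reported flag and $\chi_j'$ the true one. The true flag equals 1 with probability $2^{-2m}$. DIC gives
$$0\ge\mathbb E\big[\mathbf 1_{A_j}(\chi_j-\chi'_j)(k_j+Z_{j+1}-Y_j)\big]\ge\mathbb E\big[\mathbf 1_{A_j}\chi_j(k_j-Y_j)\big]-2^{-2m}.$$
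Define $\mathrm{miss}_{ij}$ and $\mathrm{deny}_{ij}$ as in Section B.3, now conditional on $\mathcal F_j$. On $A_j$,
$$\mathbb E[k_j-Y_j\mid\mathcal F_j]\ge\rho\,\mathrm{miss}_{ij}+\mathrm{deny}_{ij}-(\rho^2+4\nu)\mu_j.$$
Let $S_j$ be the sum of $(\rho\,\mathrm{miss}_{ij}+\mathrm{deny}_{ij})/(\rho\mu_j)$ over the buyers who are active and matched in round $j$. Then
$$\sum_j\mathbb E[S_j]\le2m\Big(\rho+\frac{4\nu}\rho+\frac{2^{-2m}}{\rho\mu_1}\Big)\le0.021\tag{12}$$
for large $m$.

**Step 5: Some buyer is harmed.** An active buyer with $\chi_j=1$ and $\chi_{j-1}=0$ contributes $1-\alpha^L_{ij}-d_{ij}$ to $S_j$ through $\mathrm{deny}_{ij}$. In a critical round, her rival is regular with probability at least $3/4$, and so contributes at least $\alpha^L_{ij}-\frac14$ through her own miss term. Thus
$$S_j\ge\tfrac34\mathbf 1[j\text{ is critical}]-d_{1j}-d_{2j}.$$
Sum over $j$ and use (10)–(12), with $3\rho^2/\nu=0.012$. This gives
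$$(2m+3)\frac\Delta\nu\ge\frac1{12}-0.012-0.021>\frac1{20}.$$
Hence $\Delta=\Omega(m^{-3})$. ∎

### B.5 Proof of Corollary 1

**Part 1.** Revenue is at most $n$, so a mechanism with nonnegative penalized objective is $(n/\beta)$-DIC. Thus $\mathrm{OPT}_0\le\mathrm{Val}(\beta)\le\mathrm{OPT}_{n/\beta}$, and Theorem 3.1 gives the upper bound. For the lower bound, apply Theorem 4.1 with $\varepsilon=\beta^{-2}$. The penalty on its mechanism is at most $n/\beta$.

**Part 2.** A DIC mechanism becomes $2\varepsilon$-DIC after the change in values. Lowering each payment by $\varepsilon$ restores DIR, and Theorem 3.1 gives the upper bound.

For the lower bound, subtract $\rho\mu_1(1-f_1(z))/4\le\varepsilon$ from $\psi(z)$ in Section 4.1. By (4), the mechanism $M$ becomes exactly DIC. The optimal revenue of each copy therefore rises from at most $2B-\nu/36$ to $2B$.

**Part 3.** In one copy of the auction of Section 4.1, move the probability of label $\mathsf L_1$ to the idle label. This deletes the two terms $-\rho\mu_1f_1(z)/4$ and $\nu\mu_1$ from (3). The new expected value is maximized at $z=0$, where it is at least $B$. So $M$ is DIC and DIR, and the optimal revenue rises by at least $\nu/36$.

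Types in this auction do not depend on outcomes. One sample of the buyers' trajectories has total variation distance at most $2\mu_1=2^{-m-1}$ between the two environments. With at most $2^{m-1}$ samples, the distance is at most $1/4$, so no test identifies both environments with probability $2/3$. Choose $m=\Theta(1/\eta)$ so that the normalized optimal revenues differ by more than $2\eta$. ∎

### B.6 Proof of Proposition 2

**Part 1.** DIR bounds revenue by the maximum expected welfare. Without budgets, the team mechanism [2] with entry fees attains this bound. It runs a welfare-maximizing policy and pays each agent the others' reported values, which makes truthful reporting optimal. Constant fees then extract all expected payoffs.

With one agent, run her optimal policy and charge the smaller of her budget and her expected value.

**Part 2.** Assume $0<\varepsilon<1$. With $T=1$, replace payments by their expectations given the agent's own report $r$, and identify views with reports. Always sending $r$ is a strategy, so $a(r)\le V^\dagger+\varepsilon$. Hence $v+a\le Q:=V^\dagger+2$.

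Run the construction of Section 3.2 with $w\equiv1$, a constant cap $\delta=\varepsilon^{1/3}$, and $s^*=1-\delta$. In Lemma 2, let $\sigma^\circ$ follow $\sigma_s$ on types whose truthful report is exhausted, and report truthfully on all other types. Then
$$X(\sigma^\circ)\le b(s),\qquad V(\sigma^\circ)\ge V(\sigma_s)-\varepsilon,\qquad V(\sigma^\circ)\ge V^\dagger-Q\,b(s).$$
The middle inequality applies $\varepsilon$-DIC to the strategy that follows $\sigma_s$ only on the unexhausted types.

Optimality of $\sigma_s$ now gives $\Phi'\le\varepsilon/\delta+\Phi/(1-s)$ and $V^\dagger-V(\sigma_s)\le(Q+1)b(s)$. The first inequality implies $((1-s)\Phi)'\le\varepsilon/\delta$, so
$$b(s)\le\frac{\varepsilon}{\delta(1-s)^2}.$$
Therefore $\Lambda\le(Q+1)(\varepsilon/\delta^2+\delta)$, and the expected rebate is at most $\delta$. The rest of the proof of Theorem 3.1 gives total loss $O(n\varepsilon^{1/3})$.

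**Part 3.** The agent has budget 1 and observes a fair bit $\theta$ in period 1. The principal then chooses a bit $y$. If $y=\theta$, her value is $\frac12-\varepsilon$. Otherwise her value is 0 or 1, according to a fair coin that she observes in period 2. No further decision is made.

Choosing her reported bit and charging $\frac12-\varepsilon$ is $\varepsilon$-DIC and satisfies ex-post participation.

In a DIC mechanism, always reporting the opposite bit leaves her expected payment unchanged and gains $\varepsilon(2\Pr(y=\theta)-1)$. Hence $\Pr(y=\theta)\le\frac12$. Given $\theta$ and $y\ne\theta$, her expected payment cannot depend on the reported coin, and ex-post participation then makes it at most zero. Given $y=\theta$, it is at most $\frac12$. Revenue is therefore at most $\frac14$. ∎
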